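# Wrong Labels Can Make Predictive Preference Learning Safer Than Its Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Preference Learning (PPL) turns a human correction into preference labels at the next $L$ states that the agent's rejected action would reach. These labels were not produced at those states, and the existing analysis counts the mismatch as an error. We ask whether PPL would do better with correct labels, and show that it can do far worse. For fully actuated systems with Gaussian policies and small step length $\varepsilon$, we compute the population minimizer of the PPL loss. It adds to the human's action a multiple of the score of the logged states, with a strength $\kappa$ proportional to $L$. This term repels the agent from the failure boundary. The crash probability has exact order $1$, $1/\log(1/\varepsilon)$ or $\varepsilon^{\kappa-1}$ when $\kappa<1$, $\kappa=1$ or $\kappa>1$, respectively. The resulting critical horizon depends only on the loss temperature and the dimension. In contrast, the human crashes with probability bounded away from zero, and so does PPL with correct labels, at every horizon.

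## 1 Introduction

Interactive imitation learning trains an agent on corrections that a human supplies while the agent acts [2, 3]. Its guarantees usually bound how far the learner falls below the human, and treat every imperfection of the labels as a further loss.

PPL, introduced by Cai, Peng and Zhou [1], uses imperfect labels by design. When the human chooses $a^+$ and the agent proposes $a^-$, it predicts the states reached by repeating $a^-$ and records "$a^+$ is preferred to $a^-$" at each of them. Their Theorem 4.1 bounds the performance gap by $O(\sqrt{\epsilon+\delta_{\rm pref}}+\delta_{\rm dist})$. Here $\epsilon$ is an optimization error, $\delta_{\rm dist}$ measures state coverage, and $\delta_{\rm pref}$ measures the distance to *ideal* labels, for which both actions are drawn at the predicted state. This suggests that ideal labels at the same states could only help.

In this work, we show that the mismatch carries information that ideal labels lack. The negative label at a predicted state is the action that led there. Most such actions come from the side on which data are denser, so avoiding them moves the agent toward the data. Since episodes stop at a crash, the data density vanishes at the failure boundary, and the push becomes strong enough to form a barrier.

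We make three contributions.

1. We compute the policy learned by the population PPL loss, uniformly up to the failure boundary and for any fixed number of retraining rounds with replay (Theorem 4.1).
2. We prove matching upper and lower bounds on its crash probability. They give a critical preference horizon that does not depend on the human, the takeover probabilities or the shape of the safe set (Theorem 4.2).
3. We prove that ideal labels remove the barrier (Theorem 5.2). Below the critical horizon, we find the exact gain over a human who acts at random (Theorem 5.1).

## 2 Related Work

**Learning from Interventions.** DAgger [2] and HG-DAgger [3] clone corrective actions. PPL adds the contrastive loss of [4] on predicted states. The later method PHIL [5] also previews the agent's motion, but compares actions that start from the same physical state. The guarantee of [1] is one-sided, so our results do not contradict it. It cannot certify an improvement over the human.

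**Improving on the Demonstrator.** Known mechanisms include ranking noise-injected demonstrations [6] and sampling at low temperature [7]. Here no reward is learned and the action variance stays fixed. The closest work is that of Li et al. [8], who show that pessimistic offline RL stays in the data support even with wrong rewards, and so benefits when failures end episodes early. Their guarantee uses long-term pessimistic policy optimization and a policy that remains in the support. We obtain safety from a local supervised loss, in a class where every policy can crash, with a sharp threshold and exact rates.

**Scores and Barriers.** Denoising and contrastive losses are known to estimate the score $\nabla\log p$ [9, 10]. Scores have also been used deliberately to keep controllers near their data [11, 12]. We show that PPL contains such a term, and determine its strength and its behavior at the boundary. Our crash estimate uses Lamperti's Lyapunov method for Bessel-like chains [13]. The order-$\varepsilon$ error caused by discrete killing is known in weak form [14], and we prove the pointwise version that we need. Trading score drift against diffusion, as in Theorem 5.1, is familiar from generative modeling [15].

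## 3 Problem Formulation

**Environment.** The safe set $\Omega\subset\mathbb R^d$ is bounded, open and connected, with $C^\infty$ boundary. A function is *smooth* if it and all its derivatives are bounded. An action $a\in\mathbb R^d$ moves the state $x$ to
$$F_a(x)=x+\varepsilon a+\varepsilon^2f(x),$$
where $f$ is smooth. The initial density $d_0$ is smooth with compact support in $\Omega$. A policy is identified with its mean $m$ and draws $a\sim N(m(x),I)$. The human and the initial novice are $m_h=\varepsilon u_h$ and $m_0=\varepsilon u_n$, with $u_h,u_n$ smooth. In this scaling, drift and noise both matter over $\varepsilon^{-2}$ steps.

The agent crashes at the first time $\tau$ at which it is outside $\Omega$. Before each step, the episode ends harmlessly with probability $1-\gamma$, where $\gamma=e^{-\lambda\varepsilon^2}$ and $\lambda>0$. The crash probability of a policy acting alone is therefore
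$$\mathrm{Cr}_\lambda(m)=\mathbb E\,\gamma^\tau .$$
With reward one per safe step, the return satisfies $(1-\gamma)J=1-\mathrm{Cr}_\lambda$.

**Human Buffer.** The human and $m_0$ share control. Every $H$ steps, at state $x$, the human takes the next $H$ steps with probability $g(x)\in(0,1]$, where $g$ is smooth. Let $p_\varepsilon$ be the density, up to normalization, of the states at which the human acts. We will see that it approaches $p=gq$, where
$$\mathcal Aq:=\lambda q-\tfrac12\Delta q+\operatorname{div}(bq)=d_0\ \text{ in }\Omega,\qquad q=0\ \text{ on }\partial\Omega, \tag{1}$$
and $b=f+gu_h+(1-g)u_n$.

**Preference Learning.** Fix $0\le L\le H$ and $0<\beta\le2$. Let $\sigma$ be the sigmoid and $\ell=-\log\sigma$. Given $m_0,\dots,m_j$, draw $i\in\{0,\dots,j\}$ and $k\in\{0,\dots,L\}$ uniformly. Then draw
$$x\sim p_\varepsilon,\qquad a^+\sim N(m_h(x),I),\qquad a^-\sim N(m_i(x),I),$$
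with independent action noises, and let $y=F_{a^-}^{\,k}(x)$. The next policy $m_{j+1}$ minimizes the PPL loss [1, Eq. 4]
$$\mathbb E\Big[\tfrac12|a^+-m(x)|^2+\ell\Big(\tfrac\beta2|a^--m(y)|^2-\tfrac\beta2|a^+-m(y)|^2\Big)\Big] \tag{2}$$
over measurable $m$. Terms with $y\notin\Omega$ do not involve $m|_\Omega$ and are ignored.

Thus each round adds new negatives and keeps the old ones, while the law of the logged states stays fixed. If $g\equiv1$, this is the same as collecting fresh episodes in every round.

## 4 Analysis

All asymptotic notation refers to $\varepsilon\to0$ with everything else fixed, including the round $j$.

### 4.1 The Policy That PPL Learns

For independent standard Gaussian vectors $\xi^+,\xi^-\in\mathbb R^d$, let $Z=\frac\beta2(|\xi^-|^2-|\xi^+|^2)$. Define
$$\alpha=\mathbb E\big[\sigma(-Z)(\xi_1^-)^2\big],\qquad \eta=\frac{\beta\alpha}{1+\beta(1-2\alpha)},\qquad L_*=1+\frac1\eta .$$
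The proof of Lemma B.2 shows that $\frac12-\frac\beta4\le\alpha<\frac12$. Since also $\alpha>0$, we have $0<\eta<1$. Set
$$\nu_0=1,\qquad \nu_{j+1}=-\eta\prod_{i=1}^j\frac{i-\eta}{i+1},\qquad \kappa_j=(1-\nu_j)\frac L{L_*}.$$
Then $\kappa_0=0$ and $\kappa_1=\eta L$. From round one onward, $\kappa_j$ decreases to $L/L_*$, strictly if $L\ge1$. Finally, write $r(x)=\operatorname{dist}(x,\Omega^c)$ and $t(x)=\varepsilon/(r(x)+\varepsilon)$.

**Theorem 4.1.** *For every $j\ge0$, uniformly on $\Omega$,*
$$m_j=m_h+\frac{\kappa_j}{2}\,\varepsilon\nabla\log(p+\varepsilon)+\nu_j(m_0-m_h)+O(t^{3/2}).$$

The novice's initial error is forgotten, since $\nu_j\to0$. The score term remains, and it appears even if the novice starts as a perfect copy of the human. The preference horizon sets the gain of this feedback.

### 4.2 The Critical Preference Horizon

**Theorem 4.2.** *The human has $\mathrm{Cr}_\lambda(m_h)=\Theta(1)$. For every $j\ge1$,*
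$$\mathrm{Cr}_\lambda(m_j)=\begin{cases}\Theta(1),&\kappa_j<1,\\ \Theta\big(1/\log(1/\varepsilon)\big),&\kappa_j=1,\\ \Theta(\varepsilon^{\kappa_j-1}),&\kappa_j>1.\end{cases}$$
*In particular, if $L\ge L_*$, the crash probability of every trained policy tends to zero polynomially. If $L<L_*$, it stays bounded away from zero for each sufficiently large $j$.*

The threshold has a simple explanation. Near the boundary $p$ is proportional to $r$, whatever the human's drift. The distance to the boundary therefore has drift about $\kappa_j/(2r)$ and unit noise on the time scale $\varepsilon^{-2}$. This describes a Bessel process of dimension $1+\kappa_j$, which reaches zero exactly when the dimension is below two. Appendix B proves both theorems directly for the discrete system.

The bounds on $\alpha$ give $3<L_*\le7$ at $\beta=1$, and $21<L_*<22.2$ at $\beta=0.1$, in every dimension.

## 5 Comparisons

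### 5.1 Baseline Comparison

Below the threshold, the gain can be computed exactly for a human whose actions are pure noise. Behavior cloning of such a human returns pure noise.

**Theorem 5.1.** *Let $f=u_h=u_n=0$ and $g\equiv1$, and train on episodes with rate $\lambda$. If $\kappa_j<1$, then*
$$\lim_{\varepsilon\to0}\mathrm{Cr}_{(1-\kappa_j)\lambda}(m_j)=\lim_{\varepsilon\to0}\mathrm{Cr}_\lambda(m_h).$$

In every safe set, PPL can therefore run episodes $1/(1-\kappa_j)$ times as long as this human at the same risk. The values $\beta=0.1$ and $L=4$ used in [1] are below the threshold and give a limiting factor of about $1.23$.

### 5.2 Ablation Studies

We now keep the rule that generates the predicted state $y$ and change only its label.

* **Ideal labels.** Redraw $a^+\sim N(m_h(y),I)$ and $a^-\sim N(m_i(y),I)$.
* **Independent negative.** Redraw $a^-\sim N(m_i(x),I)$ after computing $y$.
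* **Imitation on $a^+$.** Replace the preference term by $\frac12|a^+-m(y)|^2$.

**Theorem 5.2.** *Under each modification, $\mathrm{Cr}_\lambda(m_j)=\Theta(1)$ for every $L$ and $j$.*

For $\kappa_j>1$, correcting the labels thus multiplies the crash probability by $\Theta(\varepsilon^{1-\kappa_j})$. The last two variants resemble ablations that performed poorly in [1, Table 2]. Appendix C proves Theorems 5.1 and 5.2.

### 5.3 Robustness Analysis

Theorems 4.1 and 4.2 still hold if the predictor uses a wrong smooth drift in place of $f$, or if the human relabels only $a^+$ at the predicted state. Neither change affects expansion (9) below. The barrier therefore comes from the dependence between the *negative* action and the state. By Lemma B.3, Theorem 4.2 also survives any error of size $O(\varepsilon+t^{3/2})$ in the deployed mean.

## 6 Conclusion

Copying a rejected action to the states that it produces makes PPL learn the score of its own data. When failures end episodes, this score forms a barrier, and above an explicit horizon the learner becomes arbitrarily safer than its teacher as the step length shrinks. Correct labels remove the effect.

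**Limitations.** We treat population losses, unrestricted means, fixed-variance Gaussian noise and full actuation, which excludes car dynamics. The takeover probability is smooth, positive and independent of $\varepsilon$, and the logged state law is not updated between rounds. Since $L$ is fixed as $\varepsilon\to0$, we do not describe the degradation at long horizons observed in [1]. The score also draws the agent toward frequently supervised states, which may hurt objectives other than survival. We report no experiments.

## References

[1] H. Cai, Z. Peng, B. Zhou. Predictive preference learning from human interventions. NeurIPS 2025, arXiv:2510.01545.

[2] S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS 2011.

[3] M. Kelly et al. HG-DAgger: Interactive imitation learning with human experts. ICRA 2019.

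[4] H. Xu et al. Contrastive preference optimization: Pushing the boundaries of LLM performance in machine translation. ICML 2024.

[5] X. Jiang et al. Correct robots before they make mistakes: Proactive human-in-the-loop intervention via preference learning. arXiv:2611.05667.

[6] D. Brown, W. Goo, S. Niekum. Better-than-demonstrator imitation learning via automatically-ranked demonstrations. CoRL 2019.

[7] E. Zhang et al. Transcendence: Generative models can outperform the experts that train them. NeurIPS 2024.

[8] A. Li, D. Misra, A. Kolobov, C.-A. Cheng. Survival instinct in offline reinforcement learning. NeurIPS 2023.

[9] P. Vincent. A connection between score matching and denoising autoencoders. Neural Computation, 2011.

[10] C. Ceylan, M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. ICML 2018.

[11] H. J. T. Suh et al. Fighting uncertainty with gradients: Offline reinforcement learning via diffusion score matching. CoRL 2023.

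[12] Denoising-based contractive imitation learning. arXiv:2503.15918.

[13] J. Lamperti. Criteria for the recurrence or transience of stochastic process I. J. Math. Anal. Appl., 1960.

[14] E. Gobet. Weak approximation of killed diffusion using Euler schemes. Stochastic Process. Appl., 2000.

[15] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR 2021.

[16] D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.

[17] C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 1975.

## A Notations

Positive constants $c,C$ may depend on all fixed parameters, but not on $\varepsilon$ or the state. We take $\varepsilon$ sufficiently small. Write $\langle z\rangle=1+|z|$ and $S=\varepsilon\nabla p/(p+\varepsilon)$.

By Lemma D.1, $p$ and $q$ are smooth on $\bar\Omega$, and their gradients do not vanish on $\partial\Omega$. On $\Omega$ we have $p\asymp q\asymp r$, $\varepsilon\le Ct$ and $|S|\le Ct$. Outside $\Omega$ we have $t=1$. Since $r$ is 1-Lipschitz,
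$$t(y+\varepsilon z)\le\langle z\rangle\,t(y)\qquad\text{for all }y,z\in\mathbb R^d. \tag{3}$$
Densities are extended by zero outside $\Omega$. We also fix a smooth extension $\tilde q$ of $q|_{\bar\Omega}$ that is nonpositive outside $\Omega$, and put $\tilde p=g\tilde q$.

## B Proof of Theorems 4.1 and 4.2

*Proof.* We combine the three lemmas below. Theorem 4.1 holds for $j=0$. Suppose it holds through round $j$, and let bars denote averages over rounds $0,\dots,j$. Lemma B.2 gives the same form for $m_{j+1}$, with coefficients $\eta(L-\bar\kappa_j)$ and $-\eta\bar\nu_j$. These equal $\kappa_{j+1}$ and $\nu_{j+1}$, because
$$\bar\nu_j=\prod_{i=1}^j\frac{i-\eta}{i+1},\qquad \eta\Big(L-\frac L{L_*}\Big)=\frac L{L_*}.$$
Theorem 4.2 follows from Lemma B.3, with $\kappa=\kappa_j$ for the learner and $\kappa=0$ for the human. ∎

**Lemma B.1 (Density of the Human Buffer).** *We have $p_\varepsilon>0$ on $\Omega$, and for all $y\in\Omega$ and $z\in\mathbb R^d$,*
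$$\frac{p_\varepsilon(y+\varepsilon z)}{p_\varepsilon(y)}=1+z\cdot S(y)+O\big(t(y)^{3/2}\langle z\rangle^2\big).$$

*Proof Sketch.* A supersolution bounds the difference from the continuous density by $O(\varepsilon)$. Gaussian smoothing then bounds the increments of this difference.

*Proof.* **Step 1: transition operators.** For $\iota\in\{h,n\}$ put $b_\iota=f+u_\iota$, and let $g_h=g$, $g_n=1-g$. With $\xi$ standard Gaussian, let $G\psi(y)=\mathbb E\psi(y+\varepsilon\xi)$. One discounted step maps a density $\psi$ to
$$K_\iota\psi(y)=\gamma\,\mathbb E\Big[\psi(x)\,e^{-\varepsilon\xi\cdot b_\iota(x)-\varepsilon^2|b_\iota(x)|^2/2}\Big],\qquad x=y+\varepsilon\xi.$$
Put $\hat K_\iota=1_\Omega K_\iota1_\Omega$, $M=\sum_\iota K_\iota^Hg_\iota$ and $\hat M=\sum_\iota\hat K_\iota^Hg_\iota$, where functions act by multiplication. The operator $\hat M$ is positive with $L^1$ norm at most $\gamma^H$, so $(I-\hat M)^{-1}$ exists and is positive. We normalize the densities of decision states and of logged states as
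$$q_\varepsilon=H\varepsilon^2(I-\hat M)^{-1}d_0,\qquad p_\varepsilon=\frac1H\sum_{i=0}^{H-1}\hat K_h^i(gq_\varepsilon). \tag{4}$$
Both are continuous on $\Omega$.

On $L^\infty$ we have $\|K_\iota-G\|\le C\varepsilon$, and hence $\|M-G^H\|\le C\varepsilon$. For smooth $\psi$, Taylor expansion gives
$$K_\iota\psi=\psi-\varepsilon^2\big(\lambda\psi-\tfrac12\Delta\psi+\operatorname{div}(b_\iota\psi)\big)+O(\varepsilon^3),\qquad M\psi=\psi-H\varepsilon^2\mathcal A\psi+O(\varepsilon^3). \tag{5}$$

For $y\in\Omega$ let $Y_i=y+\varepsilon(\xi_1+\dots+\xi_i)$, with independent standard Gaussian steps. Let $\mathcal E$ be the event that some $Y_i$ with $i\le H$ lies outside $\Omega$. Its probability satisfies $\chi(y)\le Ce^{-cr^2/\varepsilon^2}\le Ct$. Iterating the formula for $K_\iota$ gives
$$(M-\hat M)\psi(y)=\mathbb E[W\psi(Y_H);\mathcal E],\qquad |\log W|\le C\varepsilon\textstyle\sum_i\langle\xi_i\rangle.$$
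We have $W\asymp1$ when all $|\xi_i|\le1/\varepsilon$, and the complementary event contributes $O(\varepsilon^3\|\psi\|_\infty)$. Since $|\tilde q|\le C\operatorname{dist}(\cdot,\partial\Omega)$, Lemma D.2 yields the second of the following bounds on $\Omega$:
$$|(M-\hat M)\psi|\le C\|\psi\|_\infty(\chi+\varepsilon^3),\qquad |(M-\hat M)\tilde q|\le C(\varepsilon\chi+\varepsilon^3). \tag{6}$$
The same argument applies to $K_h^i-\hat K_h^i$ for $i<H$, with $\tilde p$ in place of $\tilde q$.

**Step 2: a uniform bound.** Apply Lemma D.1 on a ball containing $\bar\Omega$, and modify the solution away from $\bar\Omega$. This gives a smooth $w\ge c$ on $\mathbb R^d$ with $\mathcal Aw=1$ on $\Omega$. The representation above gives $(M-\hat M)w\ge c\chi-C\varepsilon^3$, so by (5),
$$(I-\hat M)w\ge c(\varepsilon^2+\chi)\quad\text{on }\Omega.$$
Let $e=q_\varepsilon-q$. Equations (1) and (4)–(6) give $|(I-\hat M)e|\le C\varepsilon(\varepsilon^2+\chi)$. Applying $(I-\hat M)^{-1}$ gives $|e|\le C\varepsilon w\le C\varepsilon$.

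Hence $q_\varepsilon\ge c(r+\varepsilon)$ where $r\ge C_1\varepsilon$, for a large constant $C_1$. Any other $y\in\Omega$ is within $O(\varepsilon)$ of a ball of radius $\varepsilon$ contained in that region. The points $Y_1,\dots,Y_H$ all lie in this ball with probability at least $c$, so $q_\varepsilon(y)\ge\hat Mq_\varepsilon(y)\ge c\varepsilon$. Therefore
$$p_\varepsilon\ge gq_\varepsilon/H\ge c\varepsilon/t\quad\text{on }\Omega. \tag{7}$$

**Step 3: increments.** Let $\varrho=e-G^He$. On $\Omega$,
$$\varrho=(I-\hat M)e+(\hat M-M)e+(M-G^H)e=O(\varepsilon t).$$
This bound also holds outside $\Omega$, where $t=1$. Fix $y$ with $R=r(y)/\varepsilon\ge1$, and let $N=\lceil R\rceil$. Then
$$e=\varrho+\sum_{n=1}^{N-1}G^{Hn}\varrho+G^{HN}e.$$
Differentiating the Gaussian kernel and using Cauchy–Schwarz gives $|\nabla G^n\psi|\le(G^n\psi^2)^{1/2}/(\varepsilon\sqrt n)$.

Work on the ball of radius $r(y)/2$ about $y$. For $n<N$, a walk of $Hn$ steps ends more than $r(y)/4$ from its start with probability at most $Ce^{-cR}$. Thus $G^{Hn}(t^2)\le CR^{-2}$ on this ball. There we have $|\varrho|\le C\varepsilon/R$ and
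$$|\nabla(e-\varrho)|\le\sum_{n=1}^{N-1}\frac C{R\sqrt n}+\frac C{\sqrt N}\le CR^{-1/2}.$$
For $|z|\le R/2$ we obtain
$$|e(y+\varepsilon z)-e(y)|\le C\varepsilon\,t(y)^{1/2}\langle z\rangle. \tag{8}$$
If $R<1$ or $|z|>R/2$, then $t(y)\langle z\rangle\ge1/2$, and (8) follows from $|e|\le C\varepsilon$. Since $g$ is smooth, $ge$ also satisfies (8).

**Step 4: the logged density.** For $i<H$, (5) and (6) give $\hat K_h^ip=p+O(\varepsilon t)$ on $\Omega$. By (6) and (8),
$$\hat K_h^i(ge)=G^i(ge)+O(\varepsilon t)=ge+O(\varepsilon t^{1/2}).$$
Hence $p_\varepsilon=p+ge+O(\varepsilon t^{1/2})$ everywhere. Moreover,
$$p(y+\varepsilon z)=p(y)+\varepsilon z\cdot\nabla p(y)+O(\varepsilon t(y)\langle z\rangle^2),$$
by Taylor's theorem if $\varepsilon|z|<r(y)$ and by Lipschitz continuity otherwise. Together with (3) and (8), this gives
$$p_\varepsilon(y+\varepsilon z)-p_\varepsilon(y)=\varepsilon z\cdot\nabla p(y)+O(\varepsilon t(y)^{1/2}\langle z\rangle^2).$$
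Divide by $p_\varepsilon(y)$ and use (7). Finally, $p_\varepsilon=p+O(\varepsilon)$ and (7) give $\varepsilon\nabla p/p_\varepsilon=S+O(t^2)$. ∎

**Lemma B.2 (One Round of Training).** *Suppose each of $m_0,\dots,m_j$ has the form $\varepsilon u+\theta S+O(t^{3/2})$, with $u$ smooth and $\theta$ constant. Let $\bar m$ be their average. Then (2) has a minimizer on $\Omega$, unique up to null sets, and*
$$m_{j+1}=m_h+\eta\Big(\frac L2S-(\bar m-m_h)\Big)+O(t^{3/2}).$$

*Proof Sketch.* The loss separates over states. Conditioning on the predicted state tilts the law of the negative action, and Lemma B.1 identifies the tilt.

*Proof.* For small $\varepsilon$, each $F_a$ is a diffeomorphism. Fix $y\in\Omega$, write $t=t(y)$, and put $x=F_{a^-}^{-k}(y)$. Uniformly in $a^-$, we have $x=y+\varepsilon z$ with $z=-ka^-+O(\varepsilon)$, and the Jacobian $\mathcal J$ of $y\mapsto x$ is $1+O(\varepsilon^2)$.

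From now on $a^\pm$ are independent standard Gaussians and $Z=\frac\beta2(|a^-|^2-|a^+|^2)$. Changing variables in (2) shows that $m_{j+1}(y)$ minimizes
$$\Lambda(v)=\tfrac12|v-m_h(y)|^2+\mathbb E\big[\bar w\,\ell\big(Z+\beta v\cdot(a^+-a^-)\big)\big].$$
Here $\bar w$ is the average over $i,k$ of
$$w_{ik}=\frac{p_\varepsilon(x)}{p_\varepsilon(y)}\,\mathcal J\exp\Big(a^+\!\cdot m_h(x)+a^-\!\cdot m_i(x)-\tfrac12|m_h(x)|^2-\tfrac12|m_i(x)|^2\Big),$$
with $w_{ik}=0$ for $x\notin\Omega$. The function $\Lambda$ is 1-strongly convex, so it has a unique minimizer.

For $x\in\Omega$, the definition of $S$ and (3) give
$$|S(x)-S(y)|\le Ct\,(\varepsilon+t(x))|z|\le Ct^2\langle z\rangle^2.$$
Thus $m_i(x)=m_i(y)+O(t^{3/2}\langle z\rangle^2)$ and $|m_i(x)|\le C\min(1,t\langle z\rangle)$. The same holds for $m_h$. Lemma B.1 now gives
$$w_{ik}=1+a^+\!\cdot m_h(y)+a^-\!\cdot\big(m_i(y)-kS(y)\big)+O\big(t^{3/2}e^{C(|a^+|+|a^-|)}\big). \tag{9}$$
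This remains true for $x\notin\Omega$, since then $t\langle z\rangle\ge1$ by (3).

Put $D=a^+-a^-$. Changing the sign of any coordinate preserves $Z$, and swapping $a^+$ with $a^-$ negates it. Since $\ell'(z)=-\sigma(-z)$, it follows that
$$\mathbb E[\ell'(Z)D]=0,\qquad \mathbb E[\ell'(Z)D(a^+)^\top]=-(1-\alpha)I,\qquad \mathbb E[\ell'(Z)D(a^-)^\top]=\alpha I.$$
Gaussian integration by parts in $a_1^-$ gives $\alpha=\frac12-\beta\,\mathbb E[\ell''(Z)(a_1^-)^2]$. As $0<\ell''\le\frac14$, this proves the stated bounds on $\alpha$. As $\ell''$ is even, it also gives
$$\beta\,\mathbb E[\ell''(Z)DD^\top]=(1-2\alpha)I.$$

By (9), $\nabla\Lambda(0)=O(t)$, so the minimizer satisfies $v=O(t)$. Since $\ell'''$ is bounded and the average of $k$ is $L/2$, expanding $\nabla\Lambda(v)=0$ yields
$$0=v-m_h+\beta(1-2\alpha)v-\beta(1-\alpha)m_h+\beta\alpha\big(\bar m-\tfrac L2S\big)+O(t^{3/2}).$$
Solving for $v$ proves the lemma. ∎

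**Lemma B.3 (Crash Probability under a Barrier).** *Let $\kappa\ge0$ and $m=\frac\kappa2S+O(\varepsilon+t^{3/2})$ on $\Omega$. Let $\lambda'>0$, $\gamma'=e^{-\lambda'\varepsilon^2}$ and $I_\varepsilon=\int_\varepsilon^1\rho^{-\kappa}d\rho$. Then $\mathrm{Cr}_{\lambda'}(m)\asymp1/I_\varepsilon$. If $\kappa<1$, then also*
$$\lim_{\zeta\downarrow0}\ \liminf_{\varepsilon\to0}\ \inf_{\tilde p(x)\le\zeta}\mathbb E_x\gamma'^{\,\tau}=1. \tag{10}$$

*Proof Sketch.* We perturb the scale function of the Bessel process in two directions, obtaining a supermartingale and a submartingale of comparable size.

*Proof.* **Step 1: two test functions.** Let $X_n$ be the state. Choose $\delta>0$ such that $|\nabla p|\ge c$ on $\{x\in\Omega:p\le\delta\}$, and put $P=1+\max p$. For a constant $B$ to be chosen, define
$$\omega(\rho)=1+\varepsilon^{1/2}\rho^{-3/2},\qquad h_\pm(\rho)=\rho^{-\kappa}e^{\pm B(\rho-2\sqrt{\varepsilon/\rho})},\qquad V_\pm(\rho)=\int_{\max(\rho,\varepsilon)}^Ph_\pm.$$
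On $(\varepsilon,P]$ we have $h_\pm\asymp\rho^{-\kappa}$, $|V_\pm''|\le Ch_\pm/\rho$ and $|V_\pm'''|\le Ch_\pm/\rho^2$, with constants depending on $B$. Direct differentiation gives
$$V_\pm''+\frac\kappa\rho V_\pm'=\mp B\omega h_\pm.$$

Start at $x$ with $\rho=p(x)\ge A\varepsilon$, where $A>2$, and let $Q=\tilde p(X_1)-\rho$. With $\xi$ the action noise, we have $|Q|\le C\varepsilon\langle\xi\rangle$ and $Q=\varepsilon\nabla p\cdot(\xi+m)+O(\varepsilon^2\langle\xi\rangle^2)$. Hence
$$\mathbb EQ=\frac{\varepsilon^2}2\Big(\frac{\kappa|\nabla p|^2}\rho+O(\omega)\Big),\qquad \mathbb EQ^2=\varepsilon^2|\nabla p|^2+O(\varepsilon^3/\rho).$$

Expand $V_\pm(\rho+Q)$ to second order. On $\{|Q|\le\rho/2\}$, the expected remainder is $O_B(\varepsilon^3h_\pm/\rho^2)$. On the complement, the remainder is $O_B(\varepsilon h_\pm(\rho/\varepsilon)^\kappa\langle\xi\rangle^2)$ and $\langle\xi\rangle\ge c\rho/\varepsilon$, so Gaussian tails give the same bound. Since $\varepsilon/\rho^2\le A^{-1/2}\omega$, we obtain
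$$\mathbb E_xV_\pm(\tilde p(X_1))-V_\pm(\rho)=\frac{\varepsilon^2}2\,\omega h_\pm\Big[\mp B|\nabla p|^2+O(1)+O_B(A^{-1/2})\Big], \tag{11}$$
where $O(1)$ does not depend on $A$ or $B$.

Fix $B$ large and then $A$ large, so that on $\{A\varepsilon\le p\le\delta\}$ the bracket is negative for $V_+$ and at least $4\lambda'\delta$ for $V_-$. Let $T=\min\{n:\tilde p(X_n)<A\varepsilon\}$. Then $T\le\tau$.

**Step 2: upper bound.** Before time $T$, the expected increment of $V_+(\tilde p(X_n))$ is at most $C\varepsilon^2$, by (11). Its initial value is bounded because $d_0$ has compact support in $\Omega$. Since $V_+$ is nonnegative and nonincreasing, discounted summation gives
$$V_+(A\varepsilon)\,\mathbb E\gamma'^{\,T}\le C+\frac{C\varepsilon^2}{1-\gamma'}\le C.$$
As $V_+(A\varepsilon)\asymp I_\varepsilon$, the upper bound follows.

**Step 3: lower bound.** Let $T_1$ be the first time that $\tilde p(X_n)\le\delta/2$. Take a smooth positive $\phi$ equal to $e^{Nx_1}$ near $\bar\Omega$. On $\{p>\delta/2\}$ we have $m=O(\varepsilon)$, so
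$$\gamma'\mathbb E_x\phi(X_1)-\phi(x)\ge\varepsilon^2\phi(x)\big(N^2/2-CN-\lambda'\big)-O_N(\varepsilon^3)\ge0$$
for a large fixed $N$. Optional stopping gives $\mathbb E\gamma'^{\,T_1}\ge\min_{\bar\Omega}\phi/\sup\phi\ge c$.

Next let $U=V_--V_-(\delta)$. Since $h_-$ decreases, $U\le\delta h_-$ on $[\varepsilon,\delta]$. By (11), $\gamma'^{\,n}U(\tilde p(X_n))$ is a bounded submartingale until the chain leaves $\{A\varepsilon\le p\le\delta\}$. Also $U\le0$ above $\delta$, and $U\le U(\varepsilon)$ everywhere. Therefore
$$\mathbb E_x\gamma'^{\,T}\ge U(p(x))/U(\varepsilon)\qquad\text{when }A\varepsilon\le p(x)\le\delta. \tag{12}$$
It follows that $\mathbb E_x\gamma'^{\,T}\ge c/I_\varepsilon$ whenever $\tilde p(x)\le\delta/2$.

Finally, from any $x\in\Omega$ with $p(x)<A\varepsilon$, the next step crashes with probability at least $c$. Indeed, $m$ is bounded, and a ball of radius $\varepsilon$ outside $\Omega$ lies within $O(\varepsilon)$ of $x$. The strong Markov property at $T_1$ and $T$ gives the lower bound.

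**Step 4: proof of (10).** Let $\kappa<1$ and $s_\varepsilon=\inf\{\mathbb E_x\gamma'^{\,\tau}:\tilde p(x)<A\varepsilon\}$. By (12),
$$\mathbb E_x\gamma'^{\,\tau}\ge(1-C\zeta^{1-\kappa})s_\varepsilon\qquad\text{if }\tilde p(x)\le\zeta\le\delta.$$
A step from $\{p<A\varepsilon\}\cap\Omega$ crashes with probability at least $c$, and lands in $\{\tilde p\le\sqrt\varepsilon\}$ with probability $1-o(1)$. Thus $s_\varepsilon\ge c+(1-c)s_\varepsilon-o(1)$. Hence $s_\varepsilon\to1$, which proves (10). ∎

## C Proof of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Put $\kappa=\kappa_j$, $\lambda'=(1-\kappa)\lambda$ and $\mathcal G=\frac12\Delta+\frac\kappa2\nabla\log p\cdot\nabla$. Equation (1) reads $\lambda p-\frac12\Delta p=d_0$, so the formal adjoint satisfies
$$(\lambda'-\mathcal G^*)p=(1-\kappa)d_0,\qquad \mathcal G^*p^\kappa=0.$$
For small $\zeta$, the set $\Omega_\zeta=\{p>\zeta\}$ has smooth boundary and contains the support of $d_0$. Let $v$ solve $(\lambda'-\mathcal G)v=\lambda'$ there, with zero boundary values. The maximum principle gives $0\le v\le1$. The function $\psi=p-\zeta^{1-\kappa}p^\kappa$ also vanishes on $\partial\Omega_\zeta$, so Green's identity gives
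$$\lambda'\int_{\Omega_\zeta}\psi=\int_{\Omega_\zeta}v\,(\lambda'-\mathcal G^*)\psi=(1-\kappa)\int vd_0+O(\zeta^{1-\kappa}).$$
Thus $\int vd_0\to\lambda\int p$ as $\zeta\to0$.

Now fix $\zeta$, extend $v$ smoothly, and let $T$ be the exit time of the learned chain from $\Omega_\zeta$. By Theorem 4.1 and Taylor expansion,
$$\gamma'\mathbb E_x[1-v(X_1)]=1-v(x)+O_\zeta(\varepsilon^{5/2})\quad\text{on }\Omega_\zeta.$$
Discounted summation gives $\mathbb E[\gamma'^{\,T}(1-v(X_T))]\to1-\int vd_0$. Moreover, $|v(X_T)|\le C_\zeta|X_T-X_{T-1}|$, and
$$\mathbb E\big[\gamma'^{\,T}|X_T-X_{T-1}|^3\big]\le\frac{C\varepsilon^3}{1-\gamma'}\to0.$$
By Hölder's inequality, $\mathbb E\gamma'^{\,T}\to1-\int vd_0$. The strong Markov property gives
$$\mathbb E\gamma'^{\,T}\cdot\inf_{\tilde p(x)\le\zeta}\mathbb E_x\gamma'^{\,\tau}\ \le\ \mathrm{Cr}_{\lambda'}(m_j)\ \le\ \mathbb E\gamma'^{\,T}.$$
Let $\varepsilon\to0$ and then $\zeta\to0$. By (10), $\mathrm{Cr}_{\lambda'}(m_j)\to1-\lambda\int p$. This limit does not depend on $j$, and the case $j=0$ is the human. ∎

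*Proof of Theorem 5.2.* We show by induction that $m_j=O(\varepsilon)$ uniformly on $\Omega$. Assume this through round $j$. As in Lemma B.2, $m_{j+1}(y)$ minimizes $\frac12|v-m_h(y)|^2$ plus a nonnegative mixture of convex losses. The mixture has total mass $\mathbb E\bar w\le C$, by (9).

Condition on $i$, $k$, $x$ and the action that was rolled out. In each variant, the actions used as labels are then independent Gaussians with identity covariance and means $O(\varepsilon)$. The expected gradient of their loss at $v=0$ is locally Lipschitz in these means. By sign symmetry, it vanishes when they are zero. The full gradient at zero is therefore $O(\varepsilon)$, and strong convexity gives $m_{j+1}(y)=O(\varepsilon)$. Lemma B.3 with $\kappa=0$ completes the proof. ∎

## D Technical Lemmas

**Lemma D.1 (Dirichlet Problem).** *Let $\mathcal D$ be a bounded connected smooth domain, and let $\psi\ge0$ be smooth on $\bar{\mathcal D}$ and not identically zero. Then $\mathcal Aq=\psi$ with zero boundary values has a unique solution, smooth on $\bar{\mathcal D}$. It is positive in $\mathcal D$ and has positive inward normal derivative.*

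*Proof.* We use the standard theory in [16, Chapters 3, 6 and 8]. The adjoint $\lambda-\frac12\Delta-b\cdot\nabla$ satisfies the maximum principle, so it has a positivity-preserving Dirichlet inverse. The Fredholm alternative and duality give the same for $\mathcal A$, and elliptic regularity gives smoothness. Since $q\ge0$, we have $(\mathcal A+\|\operatorname{div}b\|_\infty)q\ge0$. This operator has a nonnegative zeroth-order coefficient, so the strong maximum principle and Hopf's lemma apply. ∎

**Lemma D.2 (Overshoot).** *For the walk $Y_i$ and the event $\mathcal E$ of Lemma B.1,*
$$\mathbb E[\operatorname{dist}(Y_H,\partial\Omega);\mathcal E]\le C\varepsilon\,\mathbb P(\mathcal E).$$

*Proof.* We first show that, from any $y\in\Omega$,
$$\mathbb E\operatorname{dist}(Y_1,\Omega)\le C\varepsilon\,\mathbb P(Y_1\notin\Omega). \tag{13}$$
Write $\mathbb P(Y_1\in\Omega)=\Phi(a)$, where $\Phi$ is the standard normal distribution function. If $a<0$, (13) follows from $\operatorname{dist}(Y_1,\Omega)\le\varepsilon|\xi_1|$.

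Suppose $a\ge0$. The Gaussian isoperimetric inequality [17] states that the $s$-neighborhood of a set of standard Gaussian measure $\Phi(a)$ has measure at least $\Phi(a+s)$. Therefore
$$\mathbb P\big(\operatorname{dist}(Y_1,\Omega)>\varepsilon s\big)\le1-\Phi(a+s)\le e^{-s^2/2}\big(1-\Phi(a)\big),$$
and integrating over $s\ge0$ gives (13).

Apply (13) conditionally at each step up to the first exit, and sum. The expected distance to $\partial\Omega$ at that exit, restricted to $\mathcal E$, is at most $C\varepsilon\,\mathbb P(\mathcal E)$. The remaining steps add at most $H\sqrt d\,\varepsilon$ in conditional expectation. ∎
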